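\documentclass[reqno,letterpaper,10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[The $k$-neighbour TSP on Halin graphs]{The optimal exponential base of $(\min,+)$ dynamic programming for the $k$-neighbour Travelling Salesman Problem on Halin graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $k$-neighbour Travelling Salesman Problem, TSP($k$), a tour pays for its edges and for every pair of edges lying on a common subpath with at most $k$ edges. We determine how the cost of solving this problem by $(\min,+)$ dynamic programming on a Halin graph grows with $k$. Let $\lambda\approx1.4036$ be the positive root of $\lambda^6=\lambda^4+\lambda^3+1$. We solve TSP($k$) on a Halin graph with $n$ nodes using $O(nk^3\lambda^{3k})$ operations, where $\lambda^3\approx 2.765$. We also prove, with no complexity assumption, that this base is optimal for programs built from affine functions of the costs by taking minima and positive linear combinations. For every $\varepsilon>0$ and all large $k$, such programs need $\lambda^{(3-\varepsilon)k}$ minima on some Halin graph with $O(k^3)$ nodes and maximum degree $6$. For polynomially bounded integer costs, fast matrix multiplication, which lies outside this model, reduces the base below $2.24$. Finally, unless $\mathrm{FPT}=\mathrm{W}[1]$, the polynomially solvable range $k=O(\log n)$ cannot be enlarged by any computable, nondecreasing and unbounded factor.
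\end{abstract}

\maketitle

\section{Introduction}

The Travelling Salesman Problem (TSP) asks for a cheapest Hamiltonian cycle, or \emph{tour}, in a graph with edge costs. In some applications the cost of an edge also depends on the edges used shortly before it, for instance when a vehicle cannot turn sharply. The following model for such effects was studied by Woods, Punnen and Stephen~\cite{WPS}.

Let $G$ be a graph on $n$ nodes and let $\mathcal F$ be its set of tours. A nonnegative cost $c(e)$ is given for each edge, and a nonnegative cost $q(e,f)$ for each unordered pair of distinct edges. For $k\ge2$ and $\tau\in\mathcal F$, let $\delta(k,\tau)$ consist of the pairs of distinct edges which lie on a common subpath of $\tau$ with at most $k$ edges. The \emph{$k$-neighbour TSP} is
\begin{eqnarray*}
TSP(k): &\textrm{Minimize } & \sum_{\{e,f\}\in\delta(k,\tau)}q(e,f)+\sum_{e\in\tau}c(e)\\
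&\textrm{Subject to } & \tau\in\mathcal F.
\end{eqnarray*}
When $k>n/2$, all pairs of tour edges are charged and we obtain the Quadratic TSP.

On Halin graphs, linear time algorithms were found for the TSP by Cornu\'ejols, Naddef and Pulleyblank~\cite{CNP} and for its bottleneck version by Phillips, Punnen and Kabadi~\cite{PPK}. The closest work to ours is~\cite{WPS}. It shows that the Quadratic TSP is strongly NP-hard on these graphs and solves TSP($3$) on them in linear time. It also states, with the details omitted, that the method gives an $O(n2^{(k-1)/2})$ algorithm for TSP($k$), and hence polynomial time for $k=O(\log n)$. Quadratic costs over other structured families of tours are treated in~\cite{WP}. We know of no work on the best possible dependence on $k$.

The recursions in~\cite{WPS} combine affine functions of the costs by sums and minima. We call such a computation a \emph{$(\min,+)$ program}; a precise definition is in Section~\ref{sec:not}. It is natural to ask for the least base $\beta$ for which $(\min,+)$ programs solve TSP($k$) on Halin graphs with $\beta^kn^{O(1)}$ operations. For the ordinary TSP on complete graphs, the corresponding question was answered by Jerrum and Snir~\cite{JS}.

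In this paper we show that the answer is $\beta=\lambda^3\approx2.765$, where $\lambda\approx1.4036$ is the positive root of
\begin{equation}\label{eq:lambda}
\lambda^6=\lambda^4+\lambda^3+1.
\end{equation}
In particular, no $(\min,+)$ program achieves $O(n2^{(k-1)/2})$. Linear time for fixed $k$ and polynomial time for $k=O(\log n)$ do hold, and our algorithm gives a full proof of both. The lower bound is unconditional, but it concerns only $(\min,+)$ programs. Indeed, we beat it for small integer costs by fast matrix multiplication. For unrestricted algorithms we show that the range $k=O(\log n)$ is best possible unless $\mathrm{FPT}=\mathrm{W}[1]$, in the sense of Theorem~\ref{thm:w1}.

The constant $\lambda$ is the largest growth rate of the number of ways in which a tour can continue from an outer node. The exponent $3$ arises because joining two parts of a tour involves three such continuations. The main difficulty in the lower bound is that no Halin graph sustains the rate $\lambda$ along a whole tour, since there are only $O(1.32^n)$ tours. We overcome this with a branching construction in which each stretch of the tour passes almost all of the loss on to stretches added later.

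Section~\ref{sec:not} describes tours in terms of faces, and Section~\ref{sec:paths} counts their subpaths. The algorithm and the matching lower bound are in Section~\ref{sec:main}. Unrestricted algorithms are considered in Section~\ref{sec:w1}.

\section{Notations and definitions}\label{sec:not}

A Halin graph $H=T\cup C$ consists of a plane tree $T$, with at least four nodes and none of degree two, and a cycle $C$ through the leaves of $T$ in their cyclic order. The leaves $u_0,\ldots,u_{m-1}$ are the \emph{outer} nodes, with indices modulo $m$. The other nodes are \emph{internal}. Counting degrees in $T$ gives $m\ge n/2+1$.

Let $e_i=u_iu_{i+1}$, and let $P_i$ be the path of $T$ from $u_i$ to $u_{i+1}$. Together they bound \emph{face} $i$. Given $y\in\{0,1\}^m$, we call face $i$ \emph{selected} if $y_i=1$. The \emph{step} $s_i$ is $P_i$ if face $i$ is selected, and $e_i$ otherwise. The following description of tours is folklore.

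\begin{lemma}\label{lem:faces}
The tours of $H$ are exactly the closed walks $s_0s_1\cdots s_{m-1}$ for which every internal node lies on exactly one selected face.
\end{lemma}

\begin{proof}
Such a walk visits each node once, so it is a tour. Conversely, given a tour $\tau$, select the faces $i$ with $e_i\notin\tau$. The symmetric difference of $\tau$, $C$ and the boundaries of the selected faces is an even subgraph of $T$, and so is empty. Thus an edge $e$ of $T$ is in $\tau$ if and only if exactly one of its two faces $i,j$ is selected. These faces cannot both be selected, since $\tau$ would then miss the cutset $\{e,e_i,e_j\}$. Hence $\tau\cap T$ is the edge-disjoint union of the selected paths $P_i$, and the degree in $\tau$ of an internal node is twice the number of selected faces containing it.
\end{proof}

A \emph{branch} $S$ is a component of $T-e$ for some edge $e$, rooted at its end of $e$. Its outer nodes form an interval $u_i,\ldots,u_j$. For $\alpha\beta\in\{00,10,01\}$, a \emph{filling of type $\alpha\beta$} of $S$ is a choice of $y_i,\ldots,y_{j-1}$ which, together with $y_{i-1}=\alpha$ and $y_j=\beta$, puts each internal node of $S$ on exactly one selected face. A single outer node has one empty filling of each type.

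Any other branch consists of a root and child branches $S_1,\ldots,S_d$, where $d\ge2$. The root lies on $d+1$ faces, namely the two bordering $S$ and the $d-1$ separating its children. A filling selects exactly one of these faces, and this determines the types of the fillings of the children.

\begin{lemma}\label{lem:branch}
Let $\gamma=4^{1/5}<1.32$. A branch with $|S|$ nodes has at most $\gamma^{|S|-1}$ fillings of each type. Consequently, $H$ has at most $3\gamma^{n-2}$ tours.
\end{lemma}

\begin{proof}
We have $d-1\le\gamma^d$ for all $d\ge2$. This is checked directly for $d\le5$, and for larger $d$ it follows from $5/4<\gamma$. For a given type there are at most $d-1$ choices of the selected face at the root. By induction there are at most $(d-1)\gamma^{|S|-1-d}\le\gamma^{|S|-1}$ fillings. The tours correspond to the fillings of $T-u_0$.
\end{proof}

A \emph{$(\min,+)$ program} is a sequence of functions of the cost vector $(c,q)$, each of which is
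\begin{enumerate}
\item an arbitrary affine function, or
\item $\alpha f+\beta g$ for earlier functions $f,g$ and constants $\alpha,\beta>0$, or
\item $\min(f,g)$ for earlier functions $f,g$.
\end{enumerate}
It \emph{solves} TSP($k$) on $H$ if its last function equals the optimal value for all nonnegative costs. The program may depend on $H$ and $k$ in any way. Our lower bound counts only the operations of the third kind.

\section{Subpaths of tours in Halin graphs}\label{sec:paths}

Put $\rho=1/\lambda$. Then $\rho^2+\rho^3+\rho^6=1$ and $\rho<0.713$.

For $0\le j<m$, a \emph{route} from $u_i$ with $j$ steps is a walk $Q=s_i\cdots s_{i+j-1}$ whose selected faces satisfy the following condition. Each internal node lies on at most one of them, and on exactly one if all its faces are among $i,\ldots,i+j-1$. A route is a path, and we write $|Q|$ for its number of edges. Any $j$ consecutive steps of a tour form a route, and so do the initial steps of a route.

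\begin{lemma}\label{lem:routes}
For fixed $i$ and $j$, the sum of $\rho^{|Q|}$ over the routes $Q$ from $u_i$ with $j$ steps is at most $2$.
\end{lemma}

\begin{proof}
This is clear for $j\le1$, so let $j\ge2$. The nodes $u_{i+1},\ldots,u_{i+j-1}$ lie in branches attached to one side of the path of $T$ from $u_i$ to $u_{i+j}$. Let $v_1,\ldots,v_p$ be the nodes of attachment in order, and let $d_t\ge1$ be the number of these branches at $v_t$. Let $g_0=i$ and $g_p=i+j-1$. For $0<t<p$, let $g_t$ be the face between the last branch at $v_t$ and the first branch at $v_{t+1}$. Thus $v_t$ lies on both $g_{t-1}$ and $g_t$.

A route induces a filling of each of these branches and visits all their nodes. We assign a factor $\rho$ to each node of a branch and to each visited $v_t$. The product of these factors is at least $\rho^{|Q|}$. By Lemma~\ref{lem:branch}, the fillings of a given type of a branch $S$ have total weight at most $\gamma^{|S|-1}\rho^{|S|}\le\rho$.

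Consider $v_t$ and its $d=d_t$ branches. If neither $g_{t-1}$ nor $g_t$ is selected, then either $v_t$ is not visited or one of the $d-1$ faces between its branches is selected. If one of $g_{t-1},g_t$ is selected, then $v_t$ is visited and none of those faces is selected. They cannot both be selected. Hence the total weight for $v_t$ and its branches, as a matrix indexed by $(y_{g_{t-1}},y_{g_t})$, is entrywise at most
\[
A_d=\rho^d\begin{pmatrix}1+(d-1)\rho&\rho\\ \rho&0\end{pmatrix}.
\]
The required sum is therefore at most $(1,1)A_{d_1}\cdots A_{d_p}(1,1)^{\mathsf T}$.

The matrix $A_d$ is symmetric and nonnegative. Its characteristic polynomial shows that its spectral norm is at most $1$ if and only if
\[
\phi(d):=\rho^d\bigl(1+(d-1)\rho\bigr)+\rho^{2d+2}\le1.
\]
We have $\phi(1)<0.98$, $\phi(2)=1$ and $\phi(3)<0.95$. For $d\ge3$, increasing $d$ by one multiplies each of the two terms by less than $4\rho/3<1$. So all the norms are at most $1$, and the sum is at most $2$.
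\end{proof}

The extremal case $d=2$ will be our basic gadget. A \emph{cell} is an internal node on a specified path of $T$ which has two outer neighbours on each side of that path. On a given side, each cell forms a triangular face with its two outer neighbours, and consecutive cells share a quadrilateral face.

A \emph{pattern} is a selection of these faces, on one side of a row of cells, which covers each cell at most once. It is a sequence of pieces of three kinds: an uncovered cell, a cell covered by its triangle, and two cells covered by their quadrilateral. A tour following this side visits $2$, $3$ and $6$ nodes in these pieces, respectively. The \emph{length} of the pattern is the sum of these numbers. The uncovered cells can always be covered by their triangles on the opposite side.

Let $\nu_b$ be the number of patterns of length $b$, on any number of cells. Then $\nu_0=1$ and $\nu_b=\nu_{b-2}+\nu_{b-3}+\nu_{b-6}$ for $b\ge1$, where terms with negative index are zero. Since $\nu_b\ge1$ for $2\le b\le7$, induction and~\eqref{eq:lambda} give
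\begin{equation}\label{eq:patterns}
\lambda^{b-7}\le\nu_b\le\lambda^b\qquad(b\ge2).
\end{equation}

For $1\le\ell\le n/2$, we define the set $\Omega_i(\ell)$ of \emph{windows} at $u_i$ as follows. Take a route $Q$ from $u_i$ and one of the two possible next steps $s$, with $|Q|<\ell\le|Q|+|s|$, and keep the first $\ell$ edges of $Qs$. The $\ell$ edges following $u_i$ on any tour form a window.

\begin{theorem}\label{thm:windows}
In every Halin graph, $|\Omega_i(\ell)|\le4\ell\lambda^\ell$. For every $\ell\ge2$ there is a Halin graph in which at least $\lambda^{\ell-7}$ members of $\Omega_0(\ell)$ lie on tours.
\end{theorem}

\begin{proof}
The route $Q$ has fewer than $\ell$ steps. By Lemma~\ref{lem:routes}, there are at most $2\lambda^{\ell}$ choices of $Q$ for each number of steps. This gives the upper bound. For the lower bound, let $T$ consist of a path of $\ell$ cells and their outer neighbours, with $u_0$ the first outer node on one side. Every pattern of length $\ell$ starting at $u_0$ extends to a tour by triangles on the other side, and different patterns give different windows. Now apply~\eqref{eq:patterns}.
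\end{proof}

\section{Complexity of $k$-neighbour TSP on Halin graphs}\label{sec:main}

\subsection{An algorithm for TSP($k$)}

Write $\odot$ for the $(\min,+)$ product of matrices, $\tr$ for the least diagonal entry, and $\omega$ for the exponent of ordinary matrix multiplication. We assume that a cost can be looked up in constant time.

\begin{theorem}\label{thm:alg}
TSP($k$) on a Halin graph reduces, in $O(nk^3\lambda^{2k})$ operations, to $O(n)$ $(\min,+)$ products of matrices of order $O(k\lambda^k)$. Consequently:
\begin{enumerate}[(a)]
\item it is solved by a $(\min,+)$ program which can be constructed and evaluated in $O(nk^3\lambda^{3k})$ operations;
\item for integer costs at most $U$, it can be solved in time $\lambda^{(\omega+\varepsilon)k}(nU)^{O(1)}$ for every fixed $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\ell=k-1\le n/2$, since larger values of $k$ charge no further pairs. Write $\Omega_i=\Omega_i(\ell)$. These sets are listed by extending routes one step at a time. An extension is checked by scanning $P_i,\ldots,P_{i+\ell-1}$. Since $\sum_i|P_i|=2(n-1)$, this fits within the stated bound.

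For each face $i$ and $y\in\{0,1\}$, let $s$ be the corresponding step and define a matrix $E_i^y$ indexed by $\Omega_i\times\Omega_{i+1}$. Its entry $(W,W')$ is $\infty$ unless $W$ consists of the first $\ell$ edges of $sW'$. In that case it is
\[
\sum_{e\in s}\Bigl(c(e)+\sum_f q(e,f)\Bigr),
\]
where $f$ runs over the $\ell$ edges following $e$ in $sW'$, and $q(e,e)=0$. If $\ell=n/2$, we halve the term for the last such $f$, because antipodal pairs are met twice along a tour. All these matrices are built in $O(nk^3\lambda^{2k})$ operations.

Let $y$ describe a tour. We claim that its cost is
\begin{equation}\label{eq:trace}
\tr\bigl(E_0^{y_0}\odot\cdots\odot E_{m-1}^{y_{m-1}}\bigr).
\end{equation}
A finite term in this trace is a cyclic sequence of windows $W_i$ in which $W_i$ is an initial segment of $s_iW_{i+1}$. Iterating, $W_i$ is an initial segment of $s_is_{i+1}\cdots$. So the actual windows of the tour give the only finite term, and this term charges each edge and each pair in $\delta(k,\tau)$ exactly its cost.

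For a branch $S$ with outer nodes $u_i,\ldots,u_j$, let $M_S^{\alpha\beta}$ be the entrywise minimum of $E_i^{y_i}\odot\cdots\odot E_{j-1}^{y_{j-1}}$ over its fillings of type $\alpha\beta$. For a single outer node this is the $(\min,+)$ identity matrix. If $S$ has children $S_1,\ldots,S_d$, separated by faces $f_1,\ldots,f_{d-1}$, then distributivity gives
\[
M_S^{\alpha\beta}=\min_z\ M_{S_1}^{z_0z_1}\odot E_{f_1}^{z_1}\odot M_{S_2}^{z_1z_2}\odot\cdots\odot E_{f_{d-1}}^{z_{d-1}}\odot M_{S_d}^{z_{d-1}z_d}.
\]
Here $z$ ranges over the binary vectors with $z_0=\alpha$, $z_d=\beta$ and exactly one entry $1$. Each term differs from the product for $z=0$ in at most three consecutive factors. After computing the prefixes and suffixes of that product, we obtain all three matrices for $S$ with $O(d)$ products.

Working upwards from the leaves, we reach $S=T-u_0$ after $O(n)$ products. By Lemma~\ref{lem:faces} and~\eqref{eq:trace}, the optimal value is
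\[
\min_{\alpha\beta\in\{00,10,01\}}\tr\bigl(E_0^\alpha\odot M_S^{\alpha\beta}\odot E_{m-1}^\beta\bigr).
\]
An optimal tour is recovered by backtracking. The positions of the infinite entries do not depend on the costs, so evaluating the products directly gives (a). In (b), after doubling the costs, all finite entries are integers of size $O(nkU)$. A $(\min,+)$ product of order $N$ whose finite entries are integers bounded by $B$ takes time $B^{O(1)}N^{\omega+\varepsilon}$~\cite{AGM}, and (b) follows.
\end{proof}

Since $\omega<2.372$~\cite{ADVXXZ}, the base in (b) can be taken below $2.24$. The recently announced bound $\omega\le9/4$~\cite{OAI} takes it below $2.15$.

\subsection{A family of hard instances}\label{sec:hard}

Fix integers $R\ge1$ and $b\ge7$, and put $h=R^2$. A pattern of length $b$ has at most $b/2$ cells. Choose the number $r\le b/2$ of cells that admits the most such patterns, and let $\Sigma$ be the set of patterns of length $b$ on $r$ cells. By~\eqref{eq:patterns},
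\begin{equation}\label{eq:sigma}
\lambda^{b-7}/b\le|\Sigma|\le\lambda^b.
\end{equation}
We regard $\Sigma$ as a subset of $\{0,1\}^{2r-1}$, with one bit for each triangle and each quadrilateral.

Consider $3h$ variables with values in $\Sigma$. A \emph{test} prescribes the values of some bits of at most two variables. For a test $\theta$ and an assignment $\sigma\in\Sigma^{3h}$, put $\theta(\sigma)=1$ if all these bits have their prescribed values, and $\theta(\sigma)=0$ otherwise.

\begin{theorem}\label{thm:construction}
Let $k\ge(R+4)(R+13)b$, and let $\theta_1,\ldots,\theta_L$ be tests, where $L\ge1$. There is an instance of TSP($k$) on a Halin graph of maximum degree $6$, with distinct edges $\hat e_1,\ldots,\hat e_L$, such that the incidence vectors of the optimal tours, restricted to these edges, form the set
\[
V=\{(\theta_1(\sigma),\ldots,\theta_L(\sigma)):\sigma\in\Sigma^{3h}\}.
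\]
The number of nodes satisfies $L\le n=O(2^hhbL)$. The costs are positive integers of size $n^{O(1)}$, and the instance can be constructed in time $n^{O(1)}$.
\end{theorem}

The division of the variables into three groups follows the clique algorithm of Ne\v{s}et\v{r}il and Poljak~\cite{NP}. Copying an assignment along a strip and checking one constraint at a time is familiar from Lokshtanov, Marx and Saurabh~\cite{LMS}. Here the copying must take place along a tour, at a rate approaching $\lambda$.

\begin{proof}
Divide the variables into three \emph{groups} of size $h$. Number each group from $1$ to $h$, and divide it into $R$ \emph{pages} of $R$ variables, indexed modulo $R$.

\medskip\noindent\emph{The plan.}
We first build a triangulated polygon $D$, whose vertices we call \emph{lanes}. Start with a triangle and assign one group to each of its lanes. To \emph{stack} a lane on a boundary edge is to add it outside the polygon and join it to both ends of that edge. Some edges will be said to \emph{carry} variables. There are three stages.

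\begin{enumerate}[1.]
\item Assign each test to a pair of distinct groups containing its variables. For each pair, start from the corresponding edge $p_0p'_0$ of the triangle. For the $i$th test of this pair, stack $p_i$ on $p_{i-1}p'_{i-1}$ and then $p'_i$ on $p_ip'_{i-1}$. Give $p_i$ the group of $p_0$, and $p'_i$ the group of $p'_0$. The edge $p_ip'_i$ is the \emph{test edge} of this test and carries its variables.

\item Each edge $p_{i-1}p_i$ and $p'_{i-1}p'_i$ is a boundary edge whose ends have the same group. \emph{Synchronize} each of them to depth $h$, as follows. To synchronize $uv$ to depth $j$, let $uv$ carry variable $j$ of its group. If $j>1$, also stack a lane $w$ of the same group on $uv$, and synchronize $uw$ and $wv$ to depth $j-1$.

\item Call the lanes created so far \emph{core} lanes. For each core lane $v$, repeat $R$ times the operation of stacking a new lane on a boundary edge incident with $v$.
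\end{enumerate}

The polygon has $O(2^hRL)$ edges. Each edge is \emph{owned} by its older end, with the first three lanes ordered arbitrarily. Every lane owns all but at most two of its incident edges, and every core lane owns at least $R$ edges.

\medskip\noindent\emph{The graph.}
Draw the tree $D^*$ which has a node inside each triangle of $D$, a node outside each boundary edge, and an edge crossing each edge of $D$. The two sides of an edge of $D^*$ face the two ends of the edge it crosses. Subdivide each edge of $D^*$ by $(R+8)r$ nodes, and make these into cells by attaching two leaves on each side. Call the resulting row of cells a \emph{stem}. A stem inherits the owner and the carried variables of its edge of $D$. Also attach two consecutive leaves to each original node of $D^*$.

The internal nodes of the resulting plane tree $T$ have degree $3$, $5$ or $6$. Let $H=T\cup C$; it has the required size. Along $C$, the sides of the stems facing a lane $v$ appear one after another, in the order of the edges around $v$. Two consecutive ones are separated by at most the two leaves of one node of $D^*$.

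Divide each stem into $R$ \emph{registers} of $r$ consecutive cells and $8r$ further \emph{link cells}. The \emph{permitted} faces are the triangles formed by the attached pairs of leaves, and the quadrilaterals on the owner's side between consecutive cells of the same register. A tour is \emph{regular} if it selects only permitted faces and the pattern on the owner's side of every register is in $\Sigma$.

By Lemma~\ref{lem:faces}, regular tours correspond to independent choices of a pattern in $\Sigma$ for each register and of one of the two triangles at each link cell. Indeed, the triangle at each node of $D^*$ is forced, and so is the opposite triangle of each register cell left uncovered by its pattern. The \emph{bit} of a link cell is $y_f$, where $f$ is its triangle on the owner's side. In a regular tour it also equals $1-y_{f'}$, where $f'$ is its other triangle. Thus the bit can be read from either side.

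Call two stems facing a lane $v$ \emph{close} at $v$ if the interval of stems between them, ends included, contains at most $R+1$ stems owned by $v$. On the side facing $v$, a regular tour visits at most $Rb+24r\le(R+12)b$ nodes of an owned stem. It visits at most $3(R+8)r\le(\frac32R+12)b$ nodes of any other stem, and at most $3\le b$ nodes between consecutive stems. Since at most two stems facing $v$ are not owned by $v$, the tour traverses such an interval in a subpath with at most
\begin{equation}\label{eq:close}
(R+1)(R+13)b+2\bigl(\tfrac32R+13\bigr)b\le(R+4)(R+13)b\le k
\end{equation}
nodes.

Number the stems owned by a core lane $v$ in their order along $C$. Label the $R$ registers of the $j$th stem by the variables on page $j \bmod R$ of the group of $v$. Any $R$ successive owned stems contain every label. Hence, for each stem facing $v$ and each variable of the group of $v$, some stem owned by $v$ is close to it at $v$ and has a register with that label.

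\medskip\noindent\emph{The penalties.}
We define two integer polynomials of degree at most two in $y$, both nonnegative on binary vectors. For a register, let $\operatorname{len}$ be $2r$ plus the sum of its triangle variables plus twice the sum of its quadrilateral variables, all on the owner's side. Put
\[
\Psi_0=\sum_{f\text{ not permitted}}y_f+\sum_{\text{registers}}(\operatorname{len}-b)^2.
\]
A tour is regular if and only if $\Psi_0=0$.

In each stem, reserve $2r-1$ link bits as a \emph{copy} of each carried variable; there are at most two such variables. In the stem of a test edge, reserve also a \emph{result bit} $z$ and $4r$ \emph{slack bits} $z_1,\ldots,z_{4r}$. Let $\Psi_1$ be the sum of the following terms.
\begin{enumerate}[(i)]
\item For each core lane and each $j$, take the squared differences of corresponding bits of equally labelled registers in its owned stems $j$ and $j+R$, whenever both exist.
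\item Suppose that a stem carries a variable and faces a lane $v$ of that variable's group. Choose a register with this label in a stem owned by $v$ and close to the given stem at $v$. Take the squared differences between its bits and those of the copy, reading the copy on the side facing $v$.
\item In the stem of a test edge, let $\Delta$ be the number of copy bits that differ from the values prescribed by the test. This is an affine function of those bits. Reading all bits on the owner's side, take
\[
\Bigl(\Delta+z-1-\sum_{t=1}^{4r}z_t\Bigr)^2+z\Delta.
\]
\end{enumerate}
Since $0\le\Delta\le4r-2$, the slack bits can make the term in (iii) vanish precisely when either $\Delta=0$ and $z=1$, or $\Delta>0$ and $z=0$.

Consider a regular tour with $\Psi_1=0$. By (i), each core lane holds a single value for each variable of its group. If $uv$ was synchronized to depth $j$, then $u$ and $v$ agree on variables $1,\ldots,j$. Indeed, they agree on variable $j$ by (ii), and by induction they both agree with the stacked lane $w$ on the earlier variables. Thus all lanes from stage 1 agree with the assignment $\sigma$ held by the initial triangle. By (ii) and (iii), the result bit of $\theta_j$ equals $\theta_j(\sigma)$.

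Conversely, let $\sigma$ be any assignment. Write its values into all labelled registers and all copies, set the result and slack bits accordingly, and fill the remaining registers and link cells arbitrarily. This gives a regular tour with $\Psi_1=0$.

At the cell holding the result bit of $\theta_j$, let $\hat e_j$ be the outer edge of the triangle opposite the owner's side. A regular tour contains $\hat e_j$ if and only if this bit is $1$. It remains to choose costs for which the optimal tours are exactly the regular tours with $\Psi_1=0$.

\medskip\noindent\emph{The costs.}
Substitute $y_i=1-x_i$, so that $x_i$ indicates whether $e_i$ is in the tour, and reduce using $x_i^2=x_i$. Let $A$ be the sum of the absolute values of the coefficients of $\Psi_1$ in these variables, including the constant term. Define costs by
\[
(A+1)\Psi_0+\Psi_1=K+\sum_ic(e_i)x_i+\sum_{i<j}q(e_i,e_j)x_ix_j,
\]
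where $K$ is a constant, and let all other costs be zero. The cost of a tour $\tau$, plus $K$, is the right-hand side with the products omitted for pairs outside $\delta(k,\tau)$.

No nonzero product from $\Psi_0$ is ever omitted. Its two faces are on the owner's side of one register, and every tour traverses this side in a subpath with at most $3r\le k$ nodes. A tour which is not regular therefore has value at least $(A+1)-A=1$.

Every product from $\Psi_1$ involves two faces on the sides facing one lane, in stems that are close at that lane. By~\eqref{eq:close}, no nonzero product is omitted for a regular tour, so its value is exactly $\Psi_1\ge0$. The optimal tours are thus the required ones.

Finally, add a sufficiently large constant of size $n^{O(1)}$ to every $c(e)$ and every $q(e,f)$. This makes the costs positive. It changes the cost of all tours by the same amount, because $|\delta(k,\tau)|$ does not depend on $\tau$.
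\end{proof}

\subsection{A lower bound for $(\min,+)$ programs}

The next lemma is a version of Schnorr's bound for separated polynomials~\cite{Sch}; see also~\cite{JS}. To allow arbitrary linear inputs, we argue with the polytopes associated with a computation, a viewpoint developed in~\cite{HY}. We identify a binary vector with its support.

\begin{lemma}\label{lem:separated}
Let $V\subseteq\{0,1\}^L$ with $|V|\ge2$. Suppose that, for all distinct $u,v\in V$, the only member of $V$ containing $v\setminus u$ is $v$. Then a $(\min,+)$ program whose affine inputs are linear and which computes $w\mapsto\min_{v\in V}\langle w,v\rangle$ on $\mathbb R^L$ has at least $|V|/2$ minima.
\end{lemma}

\begin{proof}
Let $K_v$ be the cone generated by the vectors $u-v$ with $u\in V$. If $d\in K_v$ is nonzero, then the set of its negative coordinates is contained in $v$ and contains $v\setminus u$ for some $u\ne v$. Hence $v$ is the only member of $V$ containing this set. It follows that distinct cones $K_v$ meet only in $0$.

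Each function $f$ of the program has the form $f(w)=\min_{p\in\Pi_f}\langle w,p\rangle$ for a unique polytope $\Pi_f$. This is a point for a linear input, and
\[
\Pi_{\alpha f+\beta g}=\alpha\Pi_f+\beta\Pi_g,\qquad
\Pi_{\min(f,g)}=\conv(\Pi_f\cup\Pi_g).
\]
The last polytope is $\conv V$.

Fix $v\in V$. We move backwards through the program, keeping a function $f$ and a vertex $p$ of $\Pi_f$ such that $\Pi_f$ is not a point and $\Pi_f-p\subseteq K_v$. Start with the last function and $p=v$.

If $f=\alpha g_1+\beta g_2$, then $p=\alpha p_1+\beta p_2$ for vertices $p_i$ of $\Pi_{g_i}$, and both sets $\Pi_{g_i}-p_i$ lie in $K_v$. We move to an operand whose polytope is not a point. If $f=\min(g_1,g_2)$, then $p$ is a vertex of some $\Pi_{g_i}$. We move to $g_i$ unless $\Pi_{g_i}=\{p\}$, in which case we stop.

The process cannot reach an input, so it stops at a minimum $f$ together with one of its two operands. This pair determines $\Pi_f-p$, which contains a nonzero vector and lies in $K_v$. It therefore determines $v$. Hence $|V|$ is at most twice the number of minima.
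\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$. For all sufficiently large $k$ there is a Halin graph with maximum degree $6$ and $O(k^3)$ nodes on which every $(\min,+)$ program solving TSP($k$) has at least $\lambda^{(3-\varepsilon)k}$ minima. For each such $k$, the same lower bound also holds for arbitrarily large Halin graphs.
\end{theorem}

\begin{proof}
Choose $R$ such that
\[
\frac{3R^2}{(R+4)(R+13)}>3-\frac\varepsilon2,
\qquad\text{and put}\qquad
b=\left\lfloor\frac{k}{(R+4)(R+13)}\right\rfloor.
\]
An assignment has $3h(2r-1)$ bits. For every two distinct bit positions, take the four tests prescribing their values. There are $L=O(k^2)$ tests, so Theorem~\ref{thm:construction} gives a graph $H$ with $O(k^3)$ nodes, a positive cost vector $c^*$, and a set $V$. Repeating tests makes $H$ arbitrarily large and does not affect the rest of the argument.

Let $v,u\in V$ come from distinct assignments $\sigma,\sigma'$, which differ in some bit $i$. For every other bit $j$, the test prescribing the values of $\sigma$ in positions $i$ and $j$ belongs to $v\setminus u$. Only $\sigma$ passes all these tests. Thus $|V|=|\Sigma|^{3h}$, and $V$ satisfies the hypothesis of Lemma~\ref{lem:separated}.

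Take a program solving TSP($k$) on $H$. For $w\in\mathbb R^L$, let $c^*+\eta w$ denote the cost vector obtained by adding $\eta w_j$ to the cost of each $\hat e_j$. For all sufficiently small $\eta>0$, each function of the program satisfies
\[
f(c^*+\eta w)=f(c^*)+\eta f'(w),
\]
where $f'$ is defined recursively. It is linear if $f$ is affine, and $(\alpha f+\beta g)'=\alpha f'+\beta g'$. The function $\min(f,g)'$ is $f'$, $g'$ or $\min(f',g')$, according as $f(c^*)$ is less than, greater than or equal to $g(c^*)$. These cases do not depend on $w$. So the functions $f'$ form a program with linear inputs and no more minima than the original.

For small $\eta>0$ the perturbed costs are positive, and only tours optimal for $c^*$ can be optimal for them. By Theorem~\ref{thm:construction}, the new program computes $\min_{v\in V}\langle w,v\rangle$. By Lemma~\ref{lem:separated} and~\eqref{eq:sigma}, the number of minima is at least
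\[
\tfrac12\bigl(\lambda^{b-7}/b\bigr)^{3R^2}\ge\lambda^{(3-\varepsilon)k}
\]
for all sufficiently large $k$.
\end{proof}

\section{TSP($k$) beyond logarithmic $k$}\label{sec:w1}

The reduction from 3-SAT in~\cite{WPS} would limit the polynomial range of $k$ under the Exponential Time Hypothesis. That hypothesis has recently been reported to be false; see~\cite{MIT,Mol}. Theorem~\ref{thm:construction} lets us assume only $\mathrm{FPT}\ne\mathrm{W}[1]$. By~\cite{DF}, this means that no algorithm decides whether a graph on $N$ vertices has a clique of size $t$ in time $f(t)N^{O(1)}$ with $f$ computable.

\begin{theorem}\label{thm:w1}
Let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Unless $\mathrm{FPT}=\mathrm{W}[1]$, TSP($k$) with $k\le g(n)\log n$ cannot be solved in polynomial time on Halin graphs, even for maximum degree $6$ and polynomially bounded integer costs.
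\end{theorem}

\begin{proof}
Let $G$ have $N\ge2$ vertices and let $t\ge2$. Put $R=\lceil\sqrt t\,\rceil$, and take the least $b\ge7$ with $\lambda^{b-7}/b\ge N$. Then $b=O(\log N)$, and~\eqref{eq:sigma} gives $N\le|\Sigma|=O(N\log N)$. List $\Sigma$ and fix a map from it onto the vertices of $G$.

For every two of the first $t$ variables, and every pair of values whose images are equal or nonadjacent in $G$, take the test prescribing these two values. Then $G$ has a clique of size $t$ if and only if some assignment passes no test. The number of tests satisfies $N\le L\le t^2|\Sigma|^2$.

Apply Theorem~\ref{thm:construction} with $k=(R+4)(R+13)b$. Multiply all costs by $L+1$, and add $1$ to the cost of each $\hat e_j$. The optimal value modulo $L+1$ is now the least number of tests passed by an assignment. We have $N\le n\le2^{O(t)}N^3$ and $k\le at\log N$ for an absolute integer constant $a$.

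If $g(N)\ge at$, then $k\le g(n)\log n$, and a polynomial algorithm would decide the clique instance in time $2^{O(t)}N^{O(1)}$. Otherwise $N$ is bounded by a computable function of $t$, and we use exhaustive search. Together these would give $\mathrm{FPT}=\mathrm{W}[1]$.
\end{proof}

\section{Conclusions}

We have shown that the least exponential base attainable by $(\min,+)$ programs for TSP($k$) on Halin graphs is $\lambda^3\approx2.765$, and that the worst case already occurs at maximum degree $6$. We do not know the corresponding bases for maximum degree $4$ and $5$.

For unrestricted algorithms the best base remains open. Theorem~\ref{thm:alg} transfers improvements for the $(\min,+)$ product, such as the recent subcubic algorithm in~\cite{AV}, directly to TSP($k$) for the costs to which they apply.

\end{document}
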